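# Sharp limits for the maximum principle and for sampled observations in partially observed stochastic systems with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers partially observed delay systems with globally Lipschitz coefficients and a bounded observation function, where the observation noise enters the state with a possibly unbounded coefficient. For scalar systems without jumps and optimal controls with all moments, we prove the maximum principle when an explicit random variable has an exponential moment of order greater than one. For every order less than one we give a counterexample. We also study methods using $n$ values of the observation at deterministic times. For uncontrolled systems without jumps, the worst-case error in the filter is $\exp(-\Theta((\log\log n)^2))$, and the lower bound holds in dimension four. For each $p>16$, we construct a scalar control problem in which the best sampled control loses $(\log n)^{-p+o(1)}$.

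**AMS Subject Classification:** 93E20, 93E11, 60H35, 34K50.

## 1 Introduction

Necessary conditions for partially observed control have a long history; see Bensoussan [1]. Tang [12] allowed the state and the observation to share a noise. Wang et al. [14] and Meng et al. [8] treated forward-backward systems of this kind. In [8], for example, both the observation function $h$ and the coefficient $\theta$ of the shared noise are bounded. Under full information, Chen and Wu [3] and Øksendal et al. [10] obtained maximum principles with delay. Zhang, Li and Xiong [15] combined delay with partial observation, and stated a maximum principle for bounded $h$ and Lipschitz $\theta$. In their Remark 2.2 they left open the numerical approximation of the conditional expectations in it.

The available approximation results are mostly positive. Picard [11] proved a first order rate for the filter with independent noises. Crisan et al. [4] showed that, for bounded smooth coefficients and correlated noises, the filter is a locally Lipschitz function of the observed rough path. Li et al. [7] proved convergence of discretized control problems with independent noises, and asked for a rate.

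In this paper we determine how far the program of [15] can be taken. The obstacle is that the state, written in terms of the observation, has drift $b-\theta h$. This need not be globally Lipschitz even if all the data are. We obtain three results.

1. For scalar diffusions and optimal controls with all moments, the maximum principle is governed by an exponential moment, and the critical order is exactly one. In particular, Theorem 2.1 of [15] does not hold under its hypotheses, even after its adjoint equation is corrected.
2. Under the same hypotheses, controls based on $n$ samples of the observation may converge only like a power of $1/\log n$.
3. For uncontrolled vector diffusions with delay, the filter can always be computed from $n$ samples with error at most $C\exp(-c(\log\log n)^2)$. In dimension four, no method improves this beyond the constants.

The closest lower bounds are those of Hairer et al. [5] and Jentzen et al. [6], who found equations that cannot be solved at an algebraic rate. Their coefficients are not globally Lipschitz. Ours are, so the Euler scheme has order $1/2$ for our uncontrolled system when the driving noise is sampled. The difficulty comes from sampling the observation instead.

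We take from [6] the use of an unobserved Brownian bridge and of symmetrization. The volume argument in Lemma 5.1 is modeled on data-rate theorems such as that of Nair and Evans [9]. Example 2 feeds past noise into a bounded drift, as in Tsirelson [13], and produces a noisy standard map; compare Blumenthal et al. [2].

Section 2 contains the model and the main results. Sections 3 and 4 prove the maximum principle and the upper bound for the filter. Section 5 gives the two examples. The letters $c,C$ denote positive constants that may differ from line to line.

## 2 The model

Let $B,Y$ be independent real Brownian motions on $(\Omega,\mathcal F,\mathrm P)$. Let $\mathcal F_t$ be the augmented filtration of $(B,Y)$, and $\mathcal G_t$ that of $Y$. Consider
$$
\begin{cases}
dx(t)=b\,dt+\sigma\,dB(t)+\theta\,dW^v(t),\\
dY(t)=h(t,x(t))\,dt+dW^v(t),\qquad t\in[0,T],
\end{cases}\tag{2.1}
$$
where $b,\sigma,\theta$ are evaluated at $(t,x(t),x(t-\delta),v(t),v(t-\delta))$. On $[-\delta,0]$, the state and the control equal given constants. This is the model of [15] without jumps. The state is scalar except in Theorem 2.3.

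The set $\mathcal U_{ad}$ consists of the $\mathcal G_t$-progressive controls with values in an interval $U$ and $\mathbb E\int_0^T|v|^8dt<\infty$. Put
$$
dZ^v=Z^vh(t,x(t))\,dY,\qquad Z^v(0)=1,\qquad d\bar{\mathrm P}=Z^v(T)\,d\mathrm P .
$$
Under $\bar{\mathrm P}$, the pair $(B,W^v)$ is a Brownian motion. The problem is to maximize
$$
J(v)=\bar{\mathbb E}\,\Phi^v,\qquad \Phi^v=\int_0^T\ell(t,x(t),v(t),v(t-\delta))\,dt+\varphi(x(T)).
$$

**Hypothesis 2.1.** The functions $b,\sigma,\theta,h$ have bounded continuous first and second derivatives in the variables other than $t$. They are $1/2$-Hölder in $t$, uniformly in the other variables. The function $h$ is bounded.

**Hypothesis 2.2.** The functions $\ell,\varphi$ are continuous, with bounded continuous first derivatives in the variables other than $t$.

These imply Hypotheses 2.1 and 2.2 of [15], so our examples belong to the class studied there.

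The drift $b-\theta h$ is locally Lipschitz and has linear growth. Hence (2.1) has a unique strong solution under $\mathrm P$. Both $Z^v$ and $1/Z^v$ have all moments, with bounds independent of $v$. In particular, for every event $A$,
$$
c\,\mathrm P(A)^2\le\bar{\mathrm P}(A)\le C\,\mathrm P(A)^{1/2}.\tag{2.2}
$$

Fix a control $u$ with state $x$, and write $W=W^u$. We abbreviate coefficients along $(x,u)$ by $b(t)$, $b_x(t)$ and so on, and primes mark the delayed arguments. Martingale representation is preserved by Girsanov's transformation, so we may define $Q,\tilde Q$ by
$$
\Phi^u=\bar{\mathbb E}\Phi^u+\int_0^TQ\,dB+\int_0^T\tilde Q\,dW .
$$
The adjoint equation is
$$
-dq=\Psi\,dt-r\,dB-\bar r\,dW,\qquad q(T)=\varphi_x(x(T)),\tag{2.3}
$$
where
$$
\begin{aligned}
\Psi(t)={}&\big(\ell_x+(\tilde Q-\theta q)h_x+b_xq+\sigma_xr+\theta_x\bar r\big)(t)\\
&+1_{\{t\le T-\delta\}}\,\bar{\mathbb E}\big[(b_{x'}q+\sigma_{x'}r+\theta_{x'}\bar r)(t+\delta)\mid\mathcal F_t\big].
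\end{aligned}
$$
A solution is required to have $\sup|q|$ and $(\int(r^2+\bar r^2)dt)^{1/2}$ in $L^m(\bar{\mathrm P})$ for some $m>1$.

Set $\mathcal H_u=\ell_u+b_uq+\sigma_ur+\theta_u\bar r$, and define $\mathcal H_{u'}$ in the same way. We say that $u$ *satisfies the maximum principle* if (2.3) has a solution such that, for almost every $(t,\omega)$,
$$
\bar{\mathbb E}\big[\mathcal H_u(t)+1_{\{t\le T-\delta\}}\mathcal H_{u'}(t+\delta)\mid\mathcal G_t\big]\,(a-u(t))\le0\qquad\text{for all }a\in U.\tag{2.4}
$$

**Remark 2.1.** The term $-\theta qh_x$ comes from the dependence of $W^v$ on the state. It is present in [8] and absent from [15]. Our counterexample applies to both versions of (2.3).

Define
$$
\Lambda(t)=\int_0^t\sup_{y\in\mathbb R}\big(-\theta(s)h_x(s,y)\big)^+ds .
$$
We say that $u$ *has all moments* if $\mathbb E\int_0^T|u|^pdt<\infty$ for every $p\ge1$.

**Theorem 2.1.**

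*(i) Assume Hypotheses 2.1 and 2.2. Let $u$ be an optimal control with all moments. If $\bar{\mathbb E}e^{\kappa\Lambda(T)}<\infty$ for some $\kappa>1$, then $u$ satisfies the maximum principle.*

*(ii) For every $\kappa\in(0,1)$ there is a system with smooth data and $U=\mathbb R$, satisfying both hypotheses, with the following properties. It has an optimal control with all moments for which $\bar{\mathbb E}e^{\kappa\Lambda(T)}<\infty$. None of its optimal controls satisfies the maximum principle, whether or not $-\theta qh_x$ is included in (2.3).*

We do not decide the case $\kappa=1$.

Let $\mathcal U_n$ be the set of admissible controls for which there are deterministic times $t_1,\dots,t_n$ such that $v(t)$ is a Borel function of $t$ and $(Y(t_i):t_i\le t)$. Such controls may vary freely between samples. Put
$$
e_n=\sup_{\mathcal U_{ad}}J-\sup_{\mathcal U_n}J.
$$

**Theorem 2.2.** *For every $p>16$ there is a system with smooth data and $U=\mathbb R$, satisfying Hypotheses 2.1 and 2.2 and having an optimal control, for which*
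$$
e_n=(\log n)^{-p+o(1)} .
$$
*If $h$ is replaced by $0$ in this system, then $e_n=O(1/n)$.*

Finally, let the state take values in $\mathbb R^d$, and let the coefficients be independent of the control. For a bounded Lipschitz function $f$, possibly vector-valued, put $\pi_t(f)=\bar{\mathbb E}[f(x(t))\mid\mathcal G_t]$ and
$$
\varepsilon_n(f)=\inf\ \bar{\mathbb E}\int_0^T\big|\pi_t(f)-F(t,Y(t_1),\dots,Y(t_n))\big|\,dt .
$$
The infimum is over all deterministic times $t_i$ and all Borel functions $F$.

**Theorem 2.3.**

*(i) Under Hypothesis 2.1, $\varepsilon_n(f)\le C\exp(-c(\log\log n)^2)$ for all large $n$, with constants depending on the system and on $f$.*

*(ii) There are a smooth system with $d=4$ satisfying Hypothesis 2.1, and a smooth bounded Lipschitz function $f$, such that $\varepsilon_n(f)\ge\exp(-C(\log\log n)^2)$ for all large $n$.*

## 3 The stochastic maximum principle

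In this section we prove Theorem 2.1(i). We work under $\bar{\mathrm P}$ and write $y_\delta(t)=y(t-\delta)$. Since $u$ has all moments, so do $\sup|x|$, $\theta(\cdot)$, $\Phi^u$ and $(\int\tilde Q^2dt)^{1/2}$.

**Lemma 3.1.** *Let $y$ be continuous, vanish on $[-\delta,0]$, and satisfy*
$$
dy=(ay+f)\,dt+g\,dB+\bar g\,dW,
$$
*where $\int_0^T|a|dt<\infty$, $a\le\dot\Lambda$ and $|f|+|g|+|\bar g|\le C(|y|+|y_\delta|)+k$. Then for $p\ge2$,*
$$
\bar{\mathbb E}\sup_{t\le T}e^{-p\Lambda}|y|^p\le C_p\,\bar{\mathbb E}\int_0^Te^{-p\Lambda}k^p\,dt .\tag{3.1}
$$
*Consequently, if $1<m<\kappa$ and $1/p+1/\kappa\le1/m$,*
$$
\big\|\sup|y|\big\|_{L^m}\le C\Big(\bar{\mathbb E}\int_0^Te^{-p\Lambda}k^p\,dt\Big)^{1/p}.\tag{3.2}
$$

*Proof.* Put $z=e^{-\Lambda}y$, with $\Lambda=0$ for negative times. In Itô's formula for $|z|^p$, the term $p(a-\dot\Lambda)|z|^p$ is nonpositive and can be dropped. Since $\Lambda$ is nondecreasing, $e^{-\Lambda}|y_\delta|\le|z_\delta|$. The remaining coefficients of $z$ are therefore bounded by $C(|z|+|z_\delta|)+e^{-\Lambda}k$.

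After localization, the Burkholder–Davis–Gundy and Gronwall inequalities give (3.1). Hölder's inequality gives (3.2). $\square$

For progressive $f,g,\bar g$, consider the linear equation, with $y=0$ on $[-\delta,0]$,
$$
\begin{aligned}
dy={}&\big[(b_x-\theta h_x)y+b_{x'}y_\delta+f\big]dt+\big[\sigma_xy+\sigma_{x'}y_\delta+g\big]dB\\
&+\big[\theta_xy+\theta_{x'}y_\delta+\bar g\big]dW .
\end{aligned}\tag{3.3}
$$
Let $v$ be bounded, with $v=0$ on $[-\delta,0]$ and $u+v\in\mathcal U_{ad}$. Let $x^\varepsilon$ be the state of $u+\varepsilon v$. Let $x^1$ solve (3.3) with $f,g,\bar g$ equal to $\phi_uv+\phi_{u'}v_\delta$ for $\phi=b,\sigma,\theta$, respectively.

**Lemma 3.2.** *Let $y^\varepsilon=(x^\varepsilon-x)/\varepsilon$. Then $\sup|y^\varepsilon-x^1|\to0$ in $L^m$ for every $1<m<\kappa$.*

*Proof.* A superscript $\varepsilon$ denotes evaluation along $(x^\varepsilon,u+\varepsilon v)$. With respect to $(B,W)$, the drift of $x^\varepsilon-x$ is
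$$
b^\varepsilon-b-(\theta^\varepsilon-\theta)(h^\varepsilon-h)-\theta(h^\varepsilon-h).
$$
Write $h^\varepsilon-h=\varepsilon\bar h_x^\varepsilon y^\varepsilon$, where $\bar h^\varepsilon_x$ is the average of $h_x$ between $x$ and $x^\varepsilon$. Define averaged gradients $\nabla^\varepsilon\phi$ similarly.

Then $y^\varepsilon$ solves a linear equation whose drift contains $-\theta\bar h_x^\varepsilon y^\varepsilon$, and $-\theta\bar h_x^\varepsilon\le\dot\Lambda$. The other terms are scalar products of $(y^\varepsilon,y^\varepsilon_\delta,v,v_\delta)$ with the bounded vectors
$$
\nabla^\varepsilon b-(h^\varepsilon-h)\nabla^\varepsilon\theta,\qquad\nabla^\varepsilon\sigma,\qquad\nabla^\varepsilon\theta .
$$
By (3.2), $\sup|x^\varepsilon-x|\to0$ in probability. So all these coefficients converge in measure to those in the equation for $x^1$.

It follows that Lemma 3.1 applies to $y^\varepsilon-x^1$ with
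$$
k=o_\varepsilon\,(1+|\theta|)(1+|x^1|+|x^1_\delta|),
$$
where $o_\varepsilon$ is bounded and tends to zero in measure. By (3.1), $\sup e^{-\Lambda}|x^1|$ has all moments. Dominated convergence in (3.2) finishes the proof. $\square$

*Proof of Theorem 2.1(i).* The ratio $L^\varepsilon=Z^{u+\varepsilon v}/Z^u$ solves $dL^\varepsilon=L^\varepsilon(h^\varepsilon-h)dW$. Hence $\sup|L^\varepsilon-1|\to0$ in every $L^p$, and Lemma 3.2 gives
$$
\frac{L^\varepsilon(T)-1}{\varepsilon}=\int_0^TL^\varepsilon\bar h^\varepsilon_xy^\varepsilon\,dW\longrightarrow\int_0^Th_xx^1\,dW
$$
in $L^m$ for $1<m<\kappa$. Also $\Phi^{u+\varepsilon v}\to\Phi^u$ in every $L^p$, since these variables converge in probability and have uniformly bounded moments. Differentiating $J(u+\varepsilon v)=\bar{\mathbb E}[L^\varepsilon(T)\Phi^{u+\varepsilon v}]$ at $\varepsilon=0$, we obtain
$$
\mathcal L(x^1)+\bar{\mathbb E}\int_0^T(\ell_uv+\ell_{u'}v_\delta)\,dt\le0,\tag{3.4}
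$$
where
$$
\mathcal L(y)=\bar{\mathbb E}\Big[\varphi_xy(T)+\int_0^T(\ell_x+\tilde Qh_x)y\,dt\Big].
$$

The adjoint equation has the unbounded coefficient $\theta h_x$, so we construct its solution by duality. Fix $p$ large. By (3.2), the map $(f,g,\bar g)\mapsto\mathcal L(y)$, with $y$ solving (3.3), is bounded on the progressive processes in $L^p(dt\times d\bar{\mathrm P})$. So there are progressive $q,r,\bar r\in L^{p/(p-1)}$ with
$$
\mathcal L(y)=\bar{\mathbb E}\int_0^T(qf+rg+\bar r\bar g)\,dt .\tag{3.5}
$$
Define $\Psi$ from these processes. It belongs to $L^{m'}$ for some $m'>1$.

Now take $dy=\alpha\,dt+\beta\,dB+\bar\beta\,dW$ with bounded progressive coefficients and $y=0$ on $[-\delta,0]$. This process solves (3.3) for suitable $f,g,\bar g\in L^p$. Substituting them into (3.5) and shifting the delayed terms gives
$$
\bar{\mathbb E}\Big[\varphi_xy(T)+\int_0^T\Psi y\,dt\Big]=\bar{\mathbb E}\int_0^T(q\alpha+r\beta+\bar r\bar\beta)\,dt .
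$$
By Itô's formula, the same identity holds with $(q,r,\bar r)$ replaced by
$$
\hat q(t)=\bar{\mathbb E}\Big[\varphi_x+\int_t^T\Psi\,ds\,\Big|\,\mathcal F_t\Big]
$$
and its two martingale integrands. Since $\alpha,\beta,\bar\beta$ are arbitrary, the two triples agree almost everywhere. Thus $(q,r,\bar r)$ solves (2.3).

Finally, (3.4) and (3.5) give
$$
\bar{\mathbb E}\int_0^T\big(\mathcal H_u(t)+1_{\{t\le T-\delta\}}\mathcal H_{u'}(t+\delta)\big)v(t)\,dt\le0 .
$$
Take $v=(a-u)1_A$, where $A$ is any $\mathcal G_t$-progressive set on which $u$ is bounded, and $a$ ranges over a countable dense subset of $U$. This proves (2.4). $\square$

## 4 Approximation of the filter

*Proof of Theorem 2.3(i).* We work under $\mathrm P$, and put $x^*=\sup_{t\le T}|x(t)|$. The coefficients $b-\theta h,\sigma,\theta$ have linear growth. Itô's formula for $(1+|x|^2)^{p/2}$ and the inequalities of Young and Gronwall give $\sup_t\mathbb E|x(t)|^p\le e^{Cp^2}$ for $p\ge2$. The Burkholder–Davis–Gundy inequality gives the same bound for $\mathbb E(x^*)^p$. Choosing $p=c\log K$, we get
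$$
\mathrm P(x^*>K)\le C\exp(-c\log^2K)\qquad\text{for large }K.\tag{4.1}
$$

Let $\theta^K$ be $\theta$ with both state arguments projected onto the ball of radius $K$. Then $b-\theta^Kh$ is Lipschitz in the state and $1/2$-Hölder in time, with constant $CK$. Its linear growth constant does not depend on $K$. The solution $x^K$ of the modified equation equals $x$ on $\{x^*\le K\}$.

Let $\hat x$ be the piecewise constant Euler approximation of $x^K$, driven by $(B,Y)$, with step $T/n$. Delayed times are rounded down to the grid. The usual Gronwall argument gives
$$
\sup_t\mathbb E|x^K(t)-\hat x(t)|^2\le e^{CK^2}/n .
$$
Put $\tau^2=\mathrm P(x^*>K)+e^{CK^2}/n$. Let $\hat Z(t)$ be the stochastic exponential against $Y$ of the step process $h(t_j,\hat x(t_j))$, taken up to the last grid point before $t$. Since $f$ and $h$ are bounded and Lipschitz,
$$
\mathbb E|f(x(t))-f(\hat x(t))|^2+\mathbb E|\log Z(t)-\log\hat Z(t)|^2\le C\tau^2 .
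$$
Moreover $|Z-\hat Z|\le(Z+\hat Z)|\log Z-\log\hat Z|$, and both $Z$ and $\hat Z$ are bounded in $L^2$.

Define
$$
\varrho_t(f)=\mathbb E[Z(t)f(x(t))\mid\mathcal G_t],\qquad\hat\varrho_t(f)=\mathbb E[\hat Z(t)f(\hat x(t))\mid\mathcal G_t].
$$
The estimates above give $\mathbb E|\varrho_t(f)-\hat\varrho_t(f)|\le C\tau$, and the same with $f=1$. The ratio $\hat\pi_t=\hat\varrho_t(f)/\hat\varrho_t(1)$ depends only on the grid values of $Y$. By Bayes' formula,
$$
\begin{aligned}
\bar{\mathbb E}|\pi_t(f)-\hat\pi_t|&=\mathbb E\big[\varrho_t(1)\,|\pi_t(f)-\hat\pi_t|\big]\\
&\le\mathbb E|\varrho_t(f)-\hat\varrho_t(f)|+\|f\|_\infty\mathbb E|\varrho_t(1)-\hat\varrho_t(1)|\le C\tau .
\end{aligned}
$$
Take $K=(\log n)^{1/3}$ and use (4.1). $\square$

## 5 Two examples

Fix a smooth $\chi\ge0$ that vanishes outside $(0,1)$ and has $\int\chi^2=1$. Put
$$
\chi_j(t)=\chi(t-j),\qquad\rho(v)=\sqrt{1+v^2}-1,\qquad M=\int_1^2\chi_1\,dY .
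$$
Under $\mathrm P$, the variable $M$ is standard normal and independent of $\mathcal G_1$.

We use the following fact in both examples. There is an interval on which $|\chi_1'|\ge c$. Given any $n$ sample times, it has a subinterval $I\subset[1,2]$ of length $c/n$ containing none of them. If $\bar\chi_I$ is the mean of $\chi_1$ on $I$, then
$$
cn^{-3}\le\int_I(\chi_1-\bar\chi_I)^2dt\le Cn^{-3}.\tag{5.1}
$$

### 5.1 Example 1

Choose smooth functions, with bounded derivatives of all positive orders, as follows.

- $\beta(v)=0$ for $v\ge0$, and $\beta(v)=v\sin\log|v|$ for $v\le-1$. This function is onto, and has a Borel right inverse with $|\beta^{-1}(y)|\le C(1+|y|)$.
- $H$ is bounded, $0\le H'\le1$, and $H(x)=x$ on $[-2,2]$.
- $\omega$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $0\le\psi\le1$, with $\psi=1$ on $[0,3]$ and $\psi=0$ on $[4,6]$.
- $G$ is an increasing bijection of $[0,\infty)$, to be specified later.

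Take $\delta=3$, $T=6$, $U=\mathbb R$ and zero initial data. For parameters $\varsigma\in\{0,1\}$ and $\lambda\ge0$, consider
$$
\begin{cases}
dx=\beta(v(t))\,dt+\varsigma\chi_0(t)\tanh v(t)\,dB+\big[\chi_1(t)+\rho(v(t-3))\big]dW^v,\\
dY=-\chi_5^2(t)H(x(t))\,dt+dW^v,
\end{cases}\tag{5.2}
$$
with
$$
J(v)=\bar{\mathbb E}\Big[\lambda\int_0^1\chi_0\tanh v\,dt-\Pi\Big],
$$
$$
\Pi=\int_0^6\Big[\psi\,\rho(\beta(v))+\chi_2^2\,\omega\big(x-G(\rho(v))\big)+\chi_5^2\,\omega(|x|-1)\Big]dt .
$$
Hypotheses 2.1 and 2.2 hold. Note that $Z^v=1$ on $[0,5]$.

On $[0,1]$, the controller is paid for injecting unobserved noise. On $[2,3]$, the penalty forces a large control whenever $M$ is large. After the delay, this control becomes the noise coefficient, while the state must be kept in $[-1,1]$.

**A control with no penalty.** Put $R=G^{-1}(M^+)$ and $V(x)=(1-x^2)^{-1}$. Let $X$ solve
$$
dX=-R^2V'(X)\,dt+R\,dY\quad\text{on }[5,6],\qquad X(5)=0 .
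$$
For $k\ge1$,
$$
\tfrac12(V^k)''-V'(V^k)'=-4kx^2V^{k+3}+O(V^{k+2})\le C_k-V^k .
$$
Hence $X$ never leaves $(-1,1)$, and $\mathbb E[V^k(X(t))\mid R]\le1+C_k$. Define
$$
u(t)=\begin{cases}
0,&t\in[0,2)\cup[3,4),\\
\sqrt{R^2+2R},&t\in[2,3),\\
\beta^{-1}(-M),&t\in[4,5),\\
\beta^{-1}\big(-R^2V'(X)-R\chi_5^2H(X)\big),&t\in[5,6].
\end{cases}
$$
Then $\rho(u)=R$ on $[2,3)$. The state equals $M$ on $[2,4]$, equals $0$ at time $5$, and equals $X$ afterwards. Therefore
$$
\Pi=0,\qquad J(u)=0,\qquad\Lambda(6)=R,\qquad\mathbb E\int_0^6|u|^kdt\le C_k(1+\mathbb ER^{2k}).\tag{5.3}
$$

The next lemma shows that a small uncertainty about the state is costly for every control.

**Lemma 5.1.** *Fix $0<\alpha<1/4$ and a control $v$. Let $\mathcal S$ be a $\sigma$-field with respect to which $v$ and the increments of $Y$ on $[3,6]$ are measurable. Suppose that*
$$
M+\varsigma\int_0^1\chi_0\tanh v\,dB=\hat M+N .
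$$
*Here $\hat M$ and $s\in[0,1]$ are measurable for both $\mathcal S$ and $\mathcal F_5$, and under $\mathrm P$, given $\mathcal S$, the variable $N$ is centered normal with variance $s^2$. Put $y_s=\log(20/s)/(1-4\alpha)$. Then*
$$
\bar{\mathbb E}\,\Pi\ge c\,\mathrm P(A),\qquad A=\{s>0,\ \hat M\ge G(y_s)+6\},
$$
*where $c$ depends only on $\alpha,\chi,H$.*

*Proof.* Condition on $\mathcal S$ and work on $A$. For $t\ge2$, the state solves
$$
\begin{aligned}
x(t)={}&\hat M+z+\int_0^t\beta(v)\,dt'+\int_3^{t\vee3}\rho(v(t'-3))\,dY(t')\\
&+\int_5^{t\vee5}\rho(v(t'-3))\,\chi_5^2H(x)\,dt'
\end{aligned}
$$
with $z=N$. The stochastic integral is $\mathcal S$-measurable. We may thus regard $x$ and $\Pi$ as functions of a real variable $z$. Let $\mu(dt)=\chi^2(t)dt$, a probability measure on $[0,1]$. Then
$$
\partial_zx(5+t)=\exp\int_0^t\rho(v(2+t'))\,H'(x(5+t'))\,\mu(dt').\tag{5.4}
$$

Call $z\in[-1,1]$ *good* if $\Pi<\alpha$, and let $z$ be good. The first term of $\Pi$ gives $\int_0^3|\beta(v)|dt<4$. Hence $x\ge G(y_s)+1$ on $[2,3]$. The second and third terms then give
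$$
\mu\{t:\rho(v(2+t))\le y_s\}<\alpha,\qquad\mu\{t:|x(5+t)|\ge2\}<\alpha .
$$

Choose $t_*$ with $\mu[t_*,1]=2\alpha$. For $t\ge t_*$, (5.4) is at least $e^{(1-4\alpha)y_s}=20/s$. So every good $z$ satisfies
$$
\int_{t_*}^11_{\{|x(5+t)|<2\}}\,\partial_zx(5+t)\,\mu(dt)\ge\frac{20\alpha}{s}.
$$
For each $t$, the map $z\mapsto x(5+t)$ is increasing. The integral of the left side over $z\in\mathbb R$ is therefore at most $4\cdot2\alpha$. Thus the good set has Lebesgue measure at most $0.4s$, and $N$ is good with conditional probability at most $0.4/\sqrt{2\pi}<0.16$.

Since $\mathrm P(|N|\le1\mid\mathcal S)>0.68$, the event $E=A\cap\{\Pi\ge\alpha\}$ has $\mathrm P(E)\ge\mathrm P(A)/2$.

Finally, $A\in\mathcal F_5$ and $\mathbb E[1/Z^v(6)\mid\mathcal F_5]\le C$. The Cauchy–Schwarz inequality gives
$$
\mathrm P(E)^2\le\bar{\mathrm P}(E)\,\mathbb E[1_A/Z^v(6)]\le C\,\bar{\mathrm P}(E)\,\mathrm P(A).
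$$
Hence $\bar{\mathrm P}(E)\ge c\,\mathrm P(A)$, which proves the lemma. $\square$

*Proof of Theorem 2.1(ii).* Choose $\kappa',\alpha$ with $\kappa<\kappa'<1-4\alpha<1$. Take
$$
\varsigma=1,\qquad G(y)=\sqrt{1+2\kappa'y}-1 .
$$
Then $R=((M^+)^2+2M^+)/(2\kappa')$. By (5.3), $u$ has all moments and $\bar{\mathbb E}e^{\kappa\Lambda(6)}<\infty$.

For any control $v$, apply Lemma 5.1 with
$$
\mathcal S=\mathcal G_6,\qquad\hat M=M,\qquad s^2=\int_0^1\chi_0^2\tanh^2v\,dt .
$$
The variable $s$ is $\mathcal G_1$-measurable, and hence independent of $M$. Since $(G(y)+6)^2/2=\kappa'y+O(\sqrt y)$, we have
$$
\mathrm P(M\ge G(y)+6)\ge ce^{-(1-4\alpha)y}\qquad(y\ge0).
$$
It follows that $\bar{\mathbb E}\Pi\ge c_0\mathbb Es$, with $c_0>0$ independent of $v$ and $\lambda$. On the other hand, $\int_0^1\chi_0\tanh v\,dt\le s$. With $\lambda=c_0/2$ we obtain
$$
J(v)\le-\tfrac12c_0\,\mathbb Es\le0=J(u).
$$
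So $u$ is optimal. Moreover, every optimal control has $s=0$ and $\Pi=0$ almost surely.

Let $v$ be any optimal control. Then $v=0$ almost everywhere on $\{\chi_0>0\}$, and $\Phi^v=0$, so $\tilde Q=0$. Also $\ell_x=0$ along the trajectory, because $\omega'$ vanishes wherever $\omega$ does. The coefficients $b,\sigma,\theta$ do not depend on the state, so (2.3) becomes
$$
dq=\theta h_xq\,dt+r\,dB+\bar r\,dW,\qquad q(6)=0 .
$$
The coefficient $\theta h_x$ vanishes on $[0,5]$. The integral $\int_5^6|\theta h_x|dt$ is bounded by the finite $\mathcal F_5$-measurable variable $C\int_2^3\rho(v)dt$.

On the event that this variable is at most $k$, the process $q(t)\exp(-\int_5^t\theta h_x\,dt')$ is a martingale on $[5,6]$ with terminal value zero. Letting $k\to\infty$ gives $q=0$ on $[5,6]$, and then on $[0,5]$. Thus $(q,r,\bar r)=0$ is the only solution. The same is immediate if the term $\theta h_xq$ is omitted.

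Consequently, for almost every $t$ with $\chi_0(t)>0$,
$$
\mathcal H_u(t)+\mathcal H_{u'}(t+3)=\lambda\chi_0(t)>0 .
$$
Since $U=\mathbb R$, this contradicts (2.4). $\square$

*Proof of Theorem 2.2.* Take
$$
\varsigma=\lambda=0,\qquad G(y)=\sqrt{1+2p\log(1+y)}-1 .
$$
For each fixed $C\ge0$,
$$
\mathrm P(M>G(y)+C)=y^{-p+o(1)}\qquad(y\to\infty).\tag{5.5}
$$
In particular $\mathbb ER^{16}<\infty$. By (5.3), $u$ is admissible and optimal, and the optimal value is $0$.

*Lower bound.* Let $v\in\mathcal U_n$. Let $\mathcal S$ be generated by its samples, by $Y(1+j/n)$ for $0\le j\le n$, and by $Y$ outside $(1,2)$. Put $\hat M=\mathbb E[M\mid\mathcal S]$.

Then $N=M-\hat M$ is normal and independent of $\mathcal S$. Its standard deviation $s$ is the $L^2$ distance from $\chi_1$ to the step functions with these nodes. By (5.1), applied to the enlarged set of nodes, and by the smoothness of $\chi$,
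$$
cn^{-3/2}\le s\le C/n .
$$
The variable $\hat M$ is centered normal with variance $1-s^2$. For large $n$, Lemma 5.1 with $\alpha=1/8$ gives
$$
e_n\ge c\,\mathrm P\big(M\ge G(C\log n)+7\big)=(\log n)^{-p+o(1)} .
$$

*Upper bound.* Since $e_n$ is nonincreasing, we may take $n=6k$ and sample at the multiples of $1/k$. Let $\hat M$ now be the left Riemann sum for $M$. Put
$$
L=\tfrac18\log k,\qquad\hat R=\min\{G^{-1}((\hat M+1)^+),L\}.
$$
On $[0,5)$, use the formulas for $u$ with $\hat M,\hat R$ in place of $M,R$. On $[5,5+1/k)$, use $v=0$. On $[5+j/k,\,5+(j+1)/k)$ with $j\ge1$, choose $v$ by
$$
v=\beta^{-1}\Big(-k\hat R\,\big[Y(5+j/k)-Y(5+(j-1)/k)\big]\Big).
$$

Let $\varpi$ be the modulus of continuity of $Y$ on $[5,6]$ at scale $2/k$. Since $|H(x)|\le|x|$, Gronwall's inequality gives
$$
\sup_{[5,6]}|x|\le e^L\big(|M-\hat M|+L\varpi\big).\tag{5.6}
$$
The event $E=\{|M-\hat M|+\varpi>k^{-1/4}\}$ has $\mathrm P(E)\le C/k$. Outside $E$, the right side of (5.6) is less than $1$ for large $k$. If also $M\le G(L)$, then $G(\hat R)\ge M$, and so $\Pi=0$. In every case $\Pi\le2$. By (2.2) and (5.5),
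$$
e_n\le2\,\mathrm P(M>G(L))+Ck^{-1/2}=(\log n)^{-p+o(1)} .
$$

If $H$ is replaced by $0$, the construction of $u$ still gives the optimal value $0$. Now $\bar{\mathrm P}=\mathrm P$, and the factor $e^L$ disappears from (5.6). We may therefore take $L=k^{1/8}$, which gives $e_n\le k^{-p/8+o(1)}+C/k=O(1/n)$. $\square$

### 5.2 Example 2

This example has no control. Take $\delta=2$, $T=3$, the state $x=(w,m,z^0,z^1)$ and zero initial data. For $k\ge1$, put $g_k(m)=\chi(m^{1/6}-k)$ if $m>0$, and $g_k(m)=0$ otherwise. Write $[k]$ for $k$ modulo $2$. Consider
$$
\begin{cases}
dw=(1+w(t))\,dW,\\
dm=\rho(w(t-2))\,dt,\\
dz^i=\Big(1_{\{i=1\}}\chi_1(t)+\displaystyle\sum_{k\ge1,\ [k+1]=i}k^5g_k(m(t))\Big)dW,\qquad i=0,1,\\
dY=\displaystyle\sum_{k\ge1}g_k(m(t))\sin z^{[k]}(t)\,dt+dW .
\end{cases}\tag{5.7}
$$
The $g_k$ are nonzero on disjoint intervals, and $|g_k^{(j)}|\le C_jk^{-5j}$. So Hypothesis 2.1 holds.

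Let $f(x)=(\cos z^0,\sin z^0,\cos z^1,\sin z^1)$. Since $\sigma=0$, the state is $\mathcal G_t$-adapted, and $\pi_t(f)=f(x(t))$.

On $[0,2]$ we have $m=0$, $W=Y$ and $1+w(t)=e^{Y(t)-t/2}$. The whole path of $m$ on $[2,3]$ is therefore $\mathcal G_1$-measurable.

Call the time during which $k^6\le m\le(k+1)^6$ *stage $k$*. In this stage the coordinate $z^{[k]}$ is constant, and we denote its value by $z_k$. The other coordinate is updated. With $z_0=0$ and $z_1=M$, each completed stage gives
$$
z_{k+1}=z_{k-1}-a_k\sin z_k+\nu_k,\tag{5.8}
$$
where
$$
a_k=k^5\int_2^3g_k(m)^2dt,\qquad\nu_k=k^5\int_2^3g_k(m)\,dY .
$$
Under $\mathrm P$, given $\mathcal G_2$, the $\nu_k$ are independent centered normal variables with variances $k^5a_k$.

*Proof of Theorem 2.3(ii).* Let $n$ be large, and put
$$
L=14\log\log n,\qquad k_0=\lceil L\rceil,\qquad k_1=\lfloor e^{L/7}\rfloor .
$$

*Step 1: an event with many stages.* Let
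$$
A=\{|Y(t)-t/2-Lt|\le1\text{ for all }t\le1\}.
$$
The Cameron–Martin formula gives $\mathrm P(A)\ge e^{-CL^2}$. On $A$,
$$
e^{Lt-1}-2\le\dot m(2+t)\le e^{Lt+1}\qquad(0\le t\le1).
$$
Integrating the lower bound shows that $\dot m\le CL(1+m)$ and $m(3)\ge ce^L/L\ge(k_1+2)^6$.

So on $A$, every stage $k\le k_1+1$ is completed and lasts at least $c/(Lk)$. Since $\int g_k^2\,dm\ge6k^5$, we also have
$$
ck^4/L\le a_k\le Ck^5.\tag{5.9}
$$

*Step 2: two observations with the same samples.* Fix $n$ sample times, and take $I$ as in (5.1). Let $Y'$ be obtained from $Y$ by reversing the sign of its Brownian bridge on $I$. Under $\mathrm P$, the processes $Y$ and $Y'$ have the same law. They agree outside $I$, and so have the same samples and the same $m,a_k,\nu_k$.

Let primes now refer to the solution driven by $Y'$, and put $D_k=z_k-z_k'$. Then $D_0=0$. By (5.1), $D_1$ is centered normal with variance of order $n^{-3}$, and it is independent of $A$. Given $A$, we thus have
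$$
n^{-2}\le|D_1|\le1\tag{5.10}
$$
with probability $1-o(1)$. With $\bar z_k=(z_k+z'_k)/2$, equation (5.8) gives
$$
D_{k+1}=D_{k-1}-2a_k\sin(D_k/2)\cos\bar z_k .\tag{5.11}
$$

*Step 3: the difference doubles.* Work on $A$, and let $k_0\le k\le k_1$. Condition on $\mathcal G_2$ and $\nu_1,\dots,\nu_{k-2}$. This fixes $D_{k-1}$ and $D_k$, because $\nu_{k-1}$ cancels in $D_k$. The variable $\bar z_k$ is then a constant plus $\nu_{k-1}$, whose variance is at least $1$ by (5.9).

Its density modulo $2\pi$ is therefore bounded. Hence $\cos\bar z_k$ lies in any given interval of length $\eta$ with probability at most $C\sqrt\eta$.

If $0<|D_k|\le1$, then $|2\sin(D_k/2)|\ge|D_k|/2$. By (5.11), the inequality $|D_{k+1}|<2|D_k|$ then confines $\cos\bar z_k$ to an interval of length $8/a_k$. This has probability at most $C\sqrt L/k^2$. Summing over $k\ge k_0$, we find that, given $A$, with probability at least $1-C/\sqrt L$,
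$$
|D_k|\le1\ \Longrightarrow\ |D_{k+1}|\ge2|D_k|\qquad\text{for all }k_0\le k\le k_1 .\tag{5.12}
$$

*Step 4: the two filters separate.* Assume $A$, (5.10) and (5.12). By (5.11),
$$
\max(|D_{k-1}|,|D_k|)\le(1+a_k)\max(|D_k|,|D_{k+1}|).
$$
Together with (5.9) and (5.10), this gives
$$
\max(|D_{k_0}|,|D_{k_0+1}|)\ge n^{-2}e^{-Ck_0\log k_0}.
$$
If $|D_k|\le1$ for all $k\le k_1+1$, then (5.12) would give
$$
|D_{k_1+1}|\ge2^{k_1-k_0}n^{-2}e^{-Ck_0\log k_0}>1,
$$
since $k_1\sim(\log n)^2$. So there is a first $k\in[2,k_1+1]$ with $|D_k|>1$.

For this $k$, (5.11) gives $1<|D_{k-2}|+a_{k-1}|D_{k-1}|$. Hence some $1\le j\le k_1$ satisfies $ck_1^{-5}\le|D_j|\le1$. Throughout stage $j$ we have $|f(x(t))-f(x'(t))|\ge|D_j|/2$. Therefore
$$
\int_0^3|f(x(t))-f(x'(t))|\,dt\ge\frac{c}{Lk_1^6}\ge e^{-CL}
$$
on an event of $\mathrm P$-probability at least $\frac12e^{-CL^2}$.

*Step 5: conclusion.* Any estimate $F(t)$ based on the samples is the same for $Y$ and $Y'$. By the triangle inequality and the equality of their laws,
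$$
\mathrm P\Big(\int_0^3|f(x(t))-F(t)|\,dt\ge\tfrac12e^{-CL}\Big)\ge\tfrac14e^{-CL^2}.
$$
By (2.2), this event has $\bar{\mathrm P}$-probability at least $e^{-CL^2}$, with a larger $C$. All constants are independent of the sample times and of $F$. Thus $\varepsilon_n(f)\ge e^{-CL^2}$, which is the required bound. $\square$

## References

[1] A. Bensoussan, *Stochastic Control of Partially Observable Systems*, Cambridge University Press, 1992.

[2] A. Blumenthal, J. Xue and L.-S. Young, Lyapunov exponents for random perturbations of some area-preserving maps including the standard map, *Ann. of Math.* 185 (2017).

[3] L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, *Automatica* 46 (2010).

[4] D. Crisan, J. Diehl, P. K. Friz and H. Oberhauser, Robust filtering: correlated noise and multidimensional observation, *Ann. Appl. Probab.* 23 (2013).

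[5] M. Hairer, M. Hutzenthaler and A. Jentzen, Loss of regularity for Kolmogorov equations, *Ann. Probab.* 43 (2015).

[6] A. Jentzen, T. Müller-Gronbach and L. Yaroslavtseva, On stochastic differential equations with arbitrary slow convergence rates for strong approximation, arXiv:1506.02828.

[7] Y. Li, X. Tan and S. Tang, Discrete-time approximation of stochastic optimal control with partial observation, arXiv:2302.03329.

[8] Q. Meng, Q. Shi and M. Tang, A revisit to optimal control of forward-backward stochastic differential system with observation noise, arXiv:1708.03008.

[9] G. N. Nair and R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, *SIAM J. Control Optim.* 43 (2004).

[10] B. Øksendal, A. Sulem and T. Zhang, Optimal control of stochastic delay equations and time-advanced backward stochastic differential equations, *Adv. Appl. Probab.* 43 (2011).

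[11] J. Picard, Approximation of nonlinear filtering problems and order of convergence, in *Filtering and Control of Random Processes*, Springer, 1984.

[12] S. Tang, The maximum principle for partially observed optimal control of stochastic differential equations, *SIAM J. Control Optim.* 36 (1998).

[13] B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, *Theory Probab. Appl.* 20 (1975).

[14] G. Wang, Z. Wu and J. Xiong, Maximum principles for forward-backward stochastic control systems with correlated state and observation noises, *SIAM J. Control Optim.* 51 (2013).

[15] S. Zhang, X. Li and J. Xiong, A stochastic maximum principle for partially observed stochastic control systems with delay, arXiv:2010.07270.
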